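# Congestion Collapse in Contention Resolution without Collision Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nodes arrive over time at a shared channel, each with one message, and leave once it is delivered. They are anonymous, have no global clock, and cannot tell silence from collision. Known algorithms for this model bound the number of active slots in terms of the numbers of arrivals and jammed slots. Such bounds say nothing once nodes arrive too quickly. We ask how many messages can actually be delivered.

Consider Poisson arrivals at rate $\lambda$, with no jamming. We prove that for every algorithm, the fraction of successful slots tends to zero as $\lambda$ grows, whereas with collision detection it can stay constant. Among algorithms that serve two nodes in finite expected time, the best possible fraction is $\lambda^{-\Theta(\lambda)}$. Every algorithm that is robust to jamming in the high-probability sense of Jiang and Zheng almost surely delivers only finitely many messages, for every $\lambda>0$.

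An algorithm designed for a given load can avoid collapse at a very small price. For each $K\ge2$ we give an algorithm that, in expectation against an adaptive adversary, spends $O(\log^*K)$ active slots per delivered message, $1/K$ per arrival, and $K^{O(K)}$ per jammed slot, plus an additive $K^{O(K)}$. The first coefficient is optimal up to a constant factor. Given the first, the last is optimal up to the constant in the exponent.

## 1 Introduction

Devices that share a channel back off so that a surge in demand does not bring the channel to a halt. Under heavy load some messages must wait, but others should keep getting through. The failure of this property is called *congestion collapse*. This paper asks whether collapse can be prevented without collision detection.

We use the model of [4, 7, 11]. Time consists of synchronous slots. Nodes are anonymous, run the same randomized algorithm with private coins, and have no global clock. In each slot, each node present either sends or stays idle. The slot is a *success* if exactly one node sends and the slot is not jammed. That node then leaves. Every node present learns whether the slot was a success, but not why a slot failed. Before each slot an adaptive adversary, Eve, who knows the past, injects finitely many nodes and decides whether to jam.

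**Performance metrics.** A slot is *active* if some node is present. Over the first $t$ slots, let $n_t$, $d_t$, $a_t$ and $s_t$ count arrivals, jammed slots, active slots and successes.

- **Implicit throughput** is $n_t/a_t$. It credits an algorithm for the nodes that have arrived.
- **Throughput** is $\limsup_t s_t/t$. It credits only delivered messages.
- **Robustness.** Following [11], we call an algorithm *robust* if there are a function $f$ and a constant $C$ with the following property. For all $n,d\ge1$, if Eve injects $n$ nodes and jams at most $d$ slots, there are at most $C(f(n)+d)$ active slots with probability at least $1-1/(n+d)$.

**Existing results.** With collision detection, overload is harmless. A batch of $m$ nodes can silence later arrivals with a busy signal [3] and finish in $O(m)$ expected slots by tree splitting [6], however many nodes are waiting.

Without collision detection, Bender, Kopelowitz, Kuszmaul and Pettie [4] achieved constant implicit throughput in the absence of jamming. They also showed that their high-probability guarantee cannot survive jamming. Chen, Jiang and Zheng [7] found the tight trade-off between implicit throughput and jamming. Jiang and Zheng [11] gave a robust algorithm with optimal time $O(n\log n+d)$ and with $O(\log^2n+\log^2d)$ sends per node.

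These results suggest that collision detection affects throughput asymptotically only when there is jamming. However, the bound $a_t\le Cn_t$ holds trivially once $n_t\ge t/C$, even if nothing is delivered. So they leave open whether a channel without collision detection can keep working under sustained load.

**Contribution and new results.** We show that no algorithm keeps a constant throughput at all loads, even on a channel that is never jammed. We also give algorithms that match our lower bounds.

**Definition 1.1 (Load).** The channel has *load* $\lambda$ if the numbers of arrivals in different slots are independent Poisson variables with mean $\lambda$, and no slot is jammed.

Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(j+1)=2^{\operatorname{tow}(j)}$. Let $\log^*x$ be the least $j$ with $\operatorname{tow}(j)\ge x$. The symbol $\log$ denotes the binary logarithm.

We begin with the algorithms. In the next two theorems, $C$ is an absolute constant.

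**Theorem 1.2 (Unknown Load Upper Bound).** *There is a single algorithm such that, for every adversary that does not jam, every $t$ and every $K\ge2$,*
$$\mathbb E[a_t]\le K^{CK}(\mathbb E[s_t]+1)+\mathbb E[n_t]/K.$$
*In particular, it serves $n$ nodes in $O(n)$ expected active slots, and at every load $\lambda\ge2$ it has $\liminf_t\mathbb E[s_t]/t\ge\lambda^{-O(\lambda)}$.*

**Theorem 1.3 (Known Load Upper Bound).** *For every $K\ge2$ there is an algorithm such that, for every adversary and every $t$,*
$$\mathbb E[a_t]\le C\log^*K\cdot\mathbb E[s_t]+\mathbb E[n_t]/K+K^{CK}(\mathbb E[d_t]+1).$$
*In particular, $\liminf_t\mathbb E[s_t]/\mathbb E[a_t]=\Omega(1/\log^*K)$ at every load $0<\lambda\le K/2-1$.*

These guarantees are in expectation, so they do not conflict with the high-probability lower bounds of [4, 7]. We do not bound the number of sends.

Our algorithms put no information in messages. The following lower bounds hold even if a successful message carries arbitrary data to all nodes present.

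**Theorem 1.4 (Collapse under Overload).** *For every algorithm there are $C,c>0$ such that, at every load $\lambda$, the throughput is almost surely at most $Ce^{-c\lambda}$. Suppose in addition that two nodes injected together, with no other nodes and no jamming, finish in finite expected time. Then for all sufficiently large $\lambda$, the throughput is almost surely at most $\lambda^{-\lambda/2000}$.*

**Theorem 1.5 (Collapse of Robust Algorithms).** *At every load $\lambda>0$, every robust algorithm almost surely delivers only finitely many messages.*

**Theorem 1.6 (Known Load Lower Bound).** *Let $K$ be sufficiently large. Suppose an algorithm satisfies*
$$\mathbb E[a_t]\le\alpha\,\mathbb E[s_t]+\mathbb E[n_t]/K+\gamma(\mathbb E[d_t]+1)$$
*for every adversary and every $t$. Then $\alpha=\Omega(\log^*K)$. If $\alpha\le K$, then also $\gamma\ge K^{\Omega(K)}$.*

**Additional related work.** The closest predecessor of Theorem 1.5 is due to Kelly and MacPhee [12]. They gave a series test for finitely many successes in acknowledgment-based protocols, where a node learns only about its own attempts. We prove that convergence of their series is fatal even when nodes listen in every slot (Lemma 5.6). Aldous [1] proved that binary exponential backoff is unstable, and Goldberg and Lapinskas [10] extended this to all backoff protocols. Those protocols do not listen either.

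The lower bounds of [4, 7, 11] allow listening and use arrivals to delay the *first* success. We use the same effect, but must also show that an algorithm cannot protect itself once it is running.

Foss, Hajek and Turlikov [9] obtain stability at loads below $1/e$ with the same feedback, but their nodes all share a common state. Other work allows successful nodes to stay as coordinators [8], or provides a global clock [5]. The difference between throughput and implicit throughput is discussed in [2].

**Paper outline.** Section 2 explains the ideas and collects tools. Section 3 presents the main subroutine, and Section 4 the full algorithm. Section 5 proves the lower bounds. Section 6 lists open questions.

## 2 Technical Overview

**Contention.** When nodes send independently in a slot, given the past, the *contention* of the slot is the sum of their sending probabilities.

**Lemma 2.1 ([11, Lemma 2.1]).** *An unjammed slot with contention $p$ succeeds with probability at most $pe^{1-p}$. If all sending probabilities are at most $1/2$, it succeeds with probability at least $\min\{4^{-p},p/4\}$.*

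**Silent schedules.** A node has age 1 in its arrival slot. Its *silent schedule* is the random set of ages at which it sends if it never observes a success. Let $S(x)$ be the expected number of these ages in $[1,x]$.

**Lemma 2.2 ([11, Lemma 5.1]).** *Every robust algorithm has $S(x)=\Omega(\log^2x)$.*

The *depth* of slot $t$ is $t-t'$, where $t'$ is the last success before $t$, or $0$ if there is none. Nodes that arrived after $t'$ follow their silent schedules. At load $\lambda$ they put about $\lambda S(x)$ senders into a slot of depth $x$, and nothing but a success can stop them. To survive a high load, an algorithm must therefore keep almost all gaps between successes short. We call such a run of successes a *heartbeat*.

**Overview of the algorithm.** A success can be produced on demand if the nodes have identified a set that contains exactly one node. We call a candidate for such a set a *token*. Using a token destroys it, because its member leaves. However, the timing of that success can reveal enough information to elect a new token.

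A token elected with $b$ digits of information fails with probability exponentially small in $b$. Its backup is needed so rarely that we can afford $2^b$ digits to elect it. A chain of $\log^*Y$ backups then sustains $Y$ successes. At load $K$, recovering from a broken heartbeat takes $K^{O(K)}$ slots, so we take $Y=K^{O(K)}$.

**Lower bounds.** We show that a heartbeat cannot last forever. If little has been learned about the intended sender of a slot, it may have a twin that has behaved identically so far, and the two collide. Making this unlikely costs information, and the channel supplies only a constant amount per slot. The information count adapts Pippenger's capacity bound [15]. Applying it to each depth in turn shows that gaps of length $g$ occur with at least inverse-tower frequency.

**Probabilistic tools.** We use the martingale law of large numbers: if $X_t\in[0,1]$ is adapted to $(\mathcal F_t)$, then $\sum_{t\le T}(X_t-\mathbb E[X_t\mid\mathcal F_{t-1}])=o(T)$ almost surely.

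We also use two facts about a Poisson process $\Pi$ with intensity $\nu$ [14]. The *Harris–FKG inequality* says that events preserved by adding points are positively correlated. The *Mecke equation* says that for measurable $F\ge0$,
$$\mathbb E\sum_{\text{distinct }y_1,\dots,y_j\in\Pi}F(y_1,\dots,y_j,\Pi)=\int\mathbb E\,F(y_1,\dots,y_j,\Pi\cup\{y_1,\dots,y_j\})\,d\nu^j .$$

## 3 The Heartbeat

In this section, $m$ nodes start together just after a success. They share an integer target $Y\ge1$ and an estimate $\hat m\ge2$. Put $\Gamma=20000$, and call $\hat m$ *accurate* if $1/\Gamma\le m/\hat m\le\Gamma$. Let
$$k=(192\Gamma)^2,\qquad b_j=\operatorname{tow}(j),\qquad h=\log^*Y,\qquad w=k^2(h+1).$$
We make no attempt to optimize constants.

It is well known that a designated sender can test whether a set is empty, by sending together with it (see, e.g., [13]). Here the sender leaves after the first test that succeeds. We order the tests so that this single success reveals two base-$k$ digits.

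### 3.1 Algorithm Description

There is one *election* $(j,i)$ for each *level* $0\le j\le h$ and each $1\le i\le Y+1$. At the start, for each election, each node draws an independent uniform $U\in[0,1]$ and computes the *ticket*
$$\min\{\lfloor k^{b_j/2}\,\hat m\,U\rfloor,\ k^{b_j}-1\},$$
written with $b_j$ digits in base $k$. The *token* of the election is the set of nodes with the least ticket.

The procedure tries to record the digits of the least ticket, most significant first. An election is *complete* once $b_j$ digits are recorded. A node then regards itself as a member of the token if its ticket equals the recorded one.

Election $(0,1)$ is an exception. It is complete from the start, and each node joins its token independently with probability $1/\hat m$.

> **Heartbeat.** For $f=1,\dots,Y$, run *frame* $f$ as follows.
>
> 1. The frame polls election $(0,f+1)$. If $f$ is an odd multiple of $2^{j-1}$ with $1\le j\le h$, it also polls the first incomplete election of level $j$. A node's *answer* to a poll is the next digit of its ticket if the ticket agrees with the digits recorded so far, and $k-1$ otherwise. If there is no second poll, the second answer is $k-1$.
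> 2. Run *blocks* $j=0,\dots,h$ in order. The *carrier* of block $j$ is the first token of level $j$ not yet used as a carrier. If its election is incomplete, stop the procedure.
> 3. A block has $k^2$ slots, indexed by $(v,v')\in\{0,\dots,k-1\}^2$ in decreasing lexicographic order. A node sends in slot $(v,v')$ if it is in the carrier, or its first answer is less than $v$, or its second answer is less than $v'$.
> 4. A success in slot $(v,v')$ ends the frame at once, and $v,v'$ are recorded as the polled digits. If no block has a success, stop the procedure.

### 3.2 Algorithm Analysis

**Lemma 3.1.** *There are absolute constants $c_1,C_1>0$ with the following property. If $\hat m$ is accurate and $m\ge C_1Y^6$, then with probability at least $c_1$ the initial coins are* lucky. *This means that, provided no slot is jammed and no other node sends, the procedure produces $Y$ successes, each at depth at most $w$.*

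*Proof.* Call a token *bad* if it is not a singleton. Consider an ordinary election of level $j$, and put $B=k^{b_j}$. All tickets equal $B-1$ with probability at most $\exp(-\sqrt B/(2\Gamma))\le2\Gamma/\sqrt B$. Any other tie for the least ticket requires the two smallest values of $U$ to differ by less than $\delta=1/(\sqrt B\hat m)$. This has probability $1-(1-\delta)^m\le\Gamma/\sqrt B$. So the token is bad with probability at most $3\Gamma/\sqrt B\le64^{-b_j}$.

Let $P_j=2^jb_j$. Let $N=(h+1)(Y+1)\le2Y^2$ be the number of tokens. Consider four conditions.

- (i) Token $(0,1)$ is a singleton.
- (ii) For all $1\le j\le h$ and $i\ge1$, the first $iP_j$ tokens of level $j-1$ include fewer than $i$ bad ordinary tokens.
- (iii) No ordinary token of level $h$ is bad.
- (iv) No singleton token meets another token of size at most $N+1$.

By Lemma 2.1, condition (i) has probability at least an absolute constant. It is independent of (ii) and (iii).

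Since $b_{j-1}\ge j$, we have $P_j\le4^{b_{j-1}}$. Hence (ii) fails with probability at most
$$\sum_{j,i\ge1}\binom{iP_j}{i}64^{-ib_{j-1}}\le\sum_{j,i\ge1}(e/16^j)^i<1/4 .$$
Condition (iii) fails with probability at most $(Y+1)64^{-Y}\le1/32$. Tokens are independent and a singleton token is a uniform node, so (iv) fails with probability at most $N^2(N+1)/m\le12/C_1$. For large $C_1$, all four conditions therefore hold with probability at least some $c_1>0$.

Assume they hold. We show by induction that each frame ends with the success of a singleton carrier and records the correct digits.

By the induction hypothesis, only members of used singleton tokens have left. By (iv), every unused singleton token still has its member, and every unused bad token still has at least two members. For every token other than the current carrier, this remains true if the member of a current singleton carrier is also removed. In particular, a block with a bad carrier has no success.

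Now consider a block with a singleton carrier. Let $v_0,v_0'$ be the least answers among the other nodes present. They are the correct digits, since each polled token has a member among these nodes. These nodes are all idle exactly when $v\le v_0$ and $v'\le v_0'$. So the first success occurs in slot $(v_0,v_0')$, as required.

It remains to check that carriers are ready when needed. The level-0 carrier of frame $f>1$ was completed in frame $f-1$. Suppose block $j\ge1$ is reached for the $i$-th time in frame $f$. Then $i$ of the first $f$ tokens of level $j-1$ are bad, so $f>iP_j$ by (i) and (ii). The first $iP_j$ frames record $ib_j$ digits at level $j$, which completes $i$ elections. Finally, by (i) and (iii), a singleton carrier is found by block $h$. ∎

## 4 The Dynamic Algorithm

The full algorithm must keep new arrivals away from the heartbeat, supply an accurate estimate, and restart after a failure. New arrivals wait $w$ slots before sending, so slots of depth at most $w$ are free for the heartbeat.

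For the estimate we adapt an idea of [4]. Nodes lower their sending probabilities in designated slots, and the time of the first success there indicates how many nodes there are. Our probabilities fall fast enough that $m$ nodes need only about $m^{5/6}$ rounds. This cost can be charged to the term $n_t/K$.

### 4.1 Algorithm Description

The parameters are an integer $Y\ge1$, which determines $w$, and a number $r\in[2,\infty]$.

A node is a *newcomer* until it observes a success. After that it is *synchronized*, and it knows the depth of every slot. Slots of depth at most $w$ are *protected*. Deeper slots are grouped into *rounds* of three: a *first probe*, a *second probe* and a *data slot*.

> **Newcomer.** Stay idle for $w$ slots. Then set the *window* $W\gets2$ and send with probability $1/W$ in each slot. After each send, set $W\gets\min\{W^{1.01},rW\}$. On observing a success, become synchronized and set $i\gets1$.
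>
> **Synchronized node.** Send with probability $p_1(i)=\ln(2i)/(2i^{6/5})$ in each first probe, and with probability $p_2(i)=1/(2i^{3/5})$ in each second probe. Increase $i$ by one after each data slot. When a probe succeeds:
>
> 1. If this is at least the second successful probe observed while already synchronized, become or remain a *senior*, and set $\hat m\gets2i^{6/5}$.
> 2. Set $i\gets1$.
>
> **Senior, in addition.** Send with probability $1/\hat m$ in each data slot. After each success in an unprotected slot, start a fresh Heartbeat.

All seniors have the same $\hat m$, since they reset $i$ together. Outside the heartbeat, nodes send independently given the past, each with probability at most $1/2$.

### 4.2 Algorithm Analysis

A *busy period* starts when a node enters an empty system and ends when a success empties it. Its *opening* lasts through its first success. The rest is divided into *epochs*, each ending with a successful probe. Epochs are divided into *cycles*, each ending with a success in an unprotected slot. The end of the busy period also ends the current epoch and cycle.

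We call openings, epochs and cycles *stretches*. Nobody sends in the first $w$ slots of an opening, and for the analysis we group its later slots into rounds of three. Three facts follow from the definitions:

- No newcomer is carried over into a new stretch.
- Newcomers send only during rounds.
- Some synchronized node is present throughout every epoch.

In an opening, let $u$ be the first node injected, with ties broken in advance. A slot of the opening is *tainted* if one of the last ten sends of $u$ before it was jammed. A slot is *spoiled* if it is jammed or tainted. Let $d_t'$ count the spoiled slots up to $t$.

**Lemma 4.1.** $\mathbb E[d_t']\le(1+10r^{10})\,\mathbb E[d_t]$, *where $\infty\cdot0=0$.*

*Proof.* If Eve jams while $u$ has window $W$, then $u$ sends with probability $1/W$. If it does, its next ten sends take at most $10r^{10}W$ slots in expectation. ∎

**Lengths of stretches.** For $\kappa\ge1$, put $L_\kappa=\lceil(2\kappa)^{C_0\kappa}\rceil$, where $C_0$ is a large absolute constant. Until the end of this section we consider only $\kappa$ with $L_\kappa\le r$.

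Let $\ell(T)$ be the number of window values that are at most $T^5$. Each send either multiplies $\ln W$ by $1.01$ or adds $\ln r$ to it, so $\ell(T)=O(\ln\ln T+\ln T/\ln r)$. For large $C_0$, every $T\ge L_\kappa$ thus satisfies
$$\kappa\,\ell(T)\le(\ln T)/400. \tag{1}$$
Moreover, $T$ and $(\ln T)/\kappa$ then exceed any absolute constant needed below.

Fix a stretch and an integer $T\ge L_\kappa$. Its *decisive* slots are the probes if it is an epoch, and all slots in rounds otherwise. A success in a decisive slot ends the stretch. Define two events.

- $\mathcal C_T$: the stretch has not ended by the end of its $T$-th round, and up to then it contains at most $\kappa T$ arrivals and at most $T/10$ spoiled slots.
- $\mathcal D_T$: one decisive slot can be chosen from each round numbered in $(T/2,T]$, so that every chosen unspoiled slot has contention at least $T^{-0.8}$, and synchronized nodes contribute at most $T\ln T/100$ in total to the contention of the chosen slots.

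All probabilities concerning a stretch are conditional on the past at its start.

**Lemma 4.2.** $\Pr[\mathcal C_T\cap\mathcal D_T]=O(T^{-2})$.

*Proof.* Consider the first $T$ rounds, and the first $\kappa T\le T^2$ arrivals while they are newcomers. The probability that one of them sends with window above $T^5$ is at most $T^2\cdot3T\cdot T^{-5}$. Otherwise, by (1), they send at most $T\ln T/400$ times.

Let $X$ be their running number of sends, and $Q$ their running total contention. A Bernoulli variable $\xi$ with mean $p$ has $\mathbb E[e^{-\xi}]\le e^{-p/2}$, so $\exp(Q/2-X)$ is a supermartingale. Hence $Q\le2X+2T\le T\ln T/100$, except with further probability $e^{-T}$.

Suppose $\mathcal C_T\cap\mathcal D_T$ holds and neither exception occurs. The chosen slots have total contention at most $T\ln T/50$, so at most $T/25$ of them have contention above $\frac12\ln T$. Thus at least $T/3$ decisive slots are unjammed, have contention in $[T^{-0.8},\frac12\ln T]$, and fail.

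By Lemma 2.1, each unjammed decisive slot with contention in this range succeeds with conditional probability at least $T^{-0.8}/4$. The first $\lceil T/3\rceil$ such slots all fail with probability at most $\exp(-T^{0.2}/12)$. ∎

Fix a horizon $t$. For a stretch $\sigma$, let $x(\sigma)$, $n(\sigma)$, $d'(\sigma)$ and $s(\sigma)$ count its rounds begun, arrivals, spoiled slots and successes up to time $t$. Let $m(\sigma)$ be the number of nodes carried over into $\sigma$.

**Lemma 4.3.** *Each stretch $\sigma$ has a random variable $Z(\sigma)\ge0$, with conditional expectation $O(1)$, such that the following hold.*

*(a) If $\sigma$ is an opening, or a cycle in which $\hat m$ stays accurate for the number of seniors up to time $t$, then*
$$x(\sigma)\le1+L_\kappa+n(\sigma)/\kappa+10d'(\sigma)+Z(\sigma).$$

*(b) If $\sigma$ is an epoch, the same bound holds with $600\,m(\sigma)^{5/6}$ added.*

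*(c) If an epoch $\sigma$ ends with a successful probe by time $t$, with $x(\sigma)<m(\sigma)^{5/6}/32$ and $s(\sigma)\le m(\sigma)/2$, then $Z(\sigma)\ge m(\sigma)$.*

*Proof.* Let $Z(\sigma)$ first count the $T\ge L_\kappa$ for which $\mathcal C_T\cap\mathcal D_T$ holds. Its expectation is $O(1)$ by Lemma 4.2. We will add to it twice below.

The event $\mathcal C_T$ holds whenever
$$\max\{L_\kappa,\ n(\sigma)/\kappa,\ 10d'(\sigma)\}\le T\le x(\sigma)-1 .$$
For (a) and (b), it therefore suffices to verify $\mathcal D_T$ for these $T$.

*Cycles.* Choose the data slots. Synchronized nodes contribute between $1/\Gamma$ and $\Gamma$ to each of them, so $\mathcal D_T$ holds.

*Epochs.* Write $m=m(\sigma)$. We may assume $T\ge600m^{5/6}$. In a round numbered in $(T/2,T]$, let $Q_1$ and $Q_2$ be the contributions of synchronized nodes to the two probes. If $Q_1\ge T^{-0.8}$, choose the first probe. Otherwise choose the second. In that case, since some node is synchronized and all counters are at most $T$,
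$$T^{-0.6}/2\le Q_2\le2T^{0.6}Q_1\le1 .$$

Now sum $Q_1$ over these rounds. The $m$ initial nodes have counters above $T/2$, so they contribute at most $3mT^{-0.2}\ln T\le T\ln T/200$. Each later node contributes at most $\sum_ip_1(i)=O(1)$, for a total of $O(\kappa T)$. Since $(\ln T)/\kappa$ is large, $\mathcal D_T$ holds.

*Openings.* There are no synchronized nodes. So it suffices to show that every untainted slot in the first $T$ rounds has contention at least $T^{-0.8}$. Consider the first $q=\lceil\sqrt T\rceil$ arrivals, and the following exceptional events in these rounds.

1. One of them sends with window above $T^5$. This has probability $O(T^{-3})$.
2. At least $q/2$ of them send with window above $T^{1.1}$. For each node, this requires an event of probability at most $3T^{-0.1}$ that depends only on its own coins. So the probability is at most $2^q(3T^{-0.1})^{q/2}$.
3. Among the first $T^{0.55}$ slots in which a node other than $u$ sends, there are ten in which $u$ sends with window at least $T^{0.7}$. Revealing the coin of $u$ last in each slot bounds the probability by $(T^{0.55}T^{-0.7})^{10}=T^{-1.5}$.

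These probabilities are summable over $T$. Add to $Z(\sigma)$ the number of $T$ for which an exception occurs, and suppose that none occurs.

Take an untainted slot. If all $q$ nodes have arrived and finished waiting, then at least half of them have window at most $T^{1.2}$. The contention is then at least $T^{-0.7}/2$.

Otherwise only these nodes have sent so far, at most $q\,\ell(T)\le T^{0.55}$ times in total. Suppose the window of $u$ exceeds $T^{0.8}$. Its last ten sends then had windows at least $T^{0.8/1.01^{10}}\ge T^{0.7}$. They all failed and none was jammed, which is the third exception. So $u$ alone contributes at least $T^{-0.8}$.

*Part (c).* Suppose $m$ is large, at least $m/2$ initial nodes remain, and the round number is below $m^{5/6}/32$. Then the first probe has contention at least $16\ln(m^{5/6}/16)$, and the second at least $\sqrt m/4$. Both exceed $4\ln m$, so each probe succeeds with probability at most $m^{-3}$. The event in (c) thus has probability $O(m^{-2})$. Add $m$ to $Z(\sigma)$ when it occurs. ∎

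**Charging the epochs.** For an epoch $\sigma$, let $y(\sigma)$ be the number of its initial nodes that became synchronized at the success just before it. Each node is counted by at most one $y(\sigma)$.

Call an epoch $\tau$ *tuned* if it directly follows an epoch $\sigma$ such that
$$m(\sigma)^{5/6}/32\le x(\sigma)\le1200\,m(\sigma)^{5/6}\quad\text{and}\quad y(\sigma)+s(\sigma)+s(\tau)\le m(\sigma)/2 .$$
The seniors during $\tau$ are the remaining initial nodes of $\sigma$, except those counted by $y(\sigma)$. If $\tau$ is tuned, their number stays in $[m(\sigma)/2,m(\sigma)]$. Also $\hat m=2x(\sigma)^{6/5}$ lies in $[m(\sigma)/32,10^4m(\sigma)]$. So $\hat m$ stays accurate.

Define
$$R_\kappa(\sigma)=1+s(\sigma)+\frac{n(\sigma)+y(\sigma)}{\kappa}+d'(\sigma)+Z(\sigma).$$

**Lemma 4.4.** *Let $\tau$ be an untuned epoch that directly follows an epoch $\sigma$. If $\kappa=1$ or $m(\sigma)\ge L_\kappa^6$, then $x(\tau)=O(R_\kappa(\sigma)+R_\kappa(\tau))$.*

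*Proof.* Write $m=m(\sigma)$ and $R=R_\kappa(\sigma)+R_\kappa(\tau)$. Under either hypothesis $m^{-1/6}\le1/\kappa$. Also $L_\kappa=O(1)$ or $L_\kappa\le m^{5/6}$.

We first show that $m^{5/6}=O(R)$. There are three cases.

- If $y(\sigma)+s(\sigma)+s(\tau)>m/2$, use $m^{5/6}\le m/\kappa$.
- Otherwise, if $x(\sigma)<m^{5/6}/32$, use Lemma 4.3(c).
- Otherwise $x(\sigma)>1200m^{5/6}$, and Lemma 4.3(b) gives $600m^{5/6}\le L_\kappa+10R$.

Next, $m(\tau)\le m+n(\sigma)$. By concavity, $m(\tau)^{5/6}\le m^{5/6}+n(\sigma)/\kappa=O(R)$. Applying Lemma 4.3(b) to $\tau$ completes the proof. ∎

**Lemma 4.5.** *For every adversary, every $t$, and every $\kappa\ge1$ with $L=L_\kappa\le r$,*
$$\mathbb E[a_t]=O\Big((w+L/Y)(\mathbb E[s_t]+1)+\mathbb E[n_t]/\kappa+(LY)^6+r^{10}\,\mathbb E[d_t]\Big).$$

*Proof.* At most $w(s_t+1)$ active slots lie outside rounds, so it suffices to count rounds.

We apply the preceding lemmas with both parameters $1$ and $\kappa$. Let $Z$ be the sum of both versions of $Z(\sigma)$ over all stretches begun by time $t$. There are $O(s_t+1)$ such stretches, so $\mathbb E[Z]=O(\mathbb E[s_t]+1)$.

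List in order the openings and epochs begun by time $t$. Put $M=(2C_1+1)(LY)^6$, and let $\sigma^*$ be the last item with $m(\sigma^*)\le M$. Openings have $m=0$, so every later item is an epoch.

*Items before $\sigma^*$.* At most $s_t+M$ nodes arrive during these items. We use parameter $1$. Lemma 4.3(a) covers the openings and the cycles of tuned epochs. Lemma 4.3(b) covers the first epoch of each busy period, for which $m(\sigma)=y(\sigma)$. Lemma 4.4 covers all other epochs. The total is $O(s_t+M+d_t'+Z)$ rounds.

*The item $\sigma^*$ and its successor.* We use parameter $\kappa$. For both items, $m(\sigma)^{5/6}\le M+n_t/\kappa$. By Lemma 4.3 they have $O(M+n_t/\kappa+d_t'+Z)$ rounds.

*Later epochs.* Each of these follows an epoch with more than $M$ initial nodes. By Lemma 4.4, the untuned ones have $O(s_t+1+n_t/\kappa+d_t'+Z)$ rounds in total.

Call a cycle *promising* if it begins with at least $C_1Y^6$ seniors and an accurate $\hat m$. Let $V$ count the promising cycles begun by time $t$. Every cycle of a later tuned epoch is promising. By Lemma 4.3(a), these cycles have $O(LV+n_t/\kappa+d_t'+Z)$ rounds in total.

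It remains to bound $V$. A promising cycle starts a Heartbeat that is lucky with conditional probability at least $c_1$. Only seniors send in protected slots. So by Lemma 3.1, a lucky cycle contains $Y$ successes, contains a jammed slot, or is cut off by the horizon. Therefore
$$c_1\mathbb E[V]\le\mathbb E[s_t]/Y+\mathbb E[d_t]+1 .$$
Sum the bounds, take expectations, and apply Lemma 4.1. ∎

*Proof of Theorem 1.2.* Take $Y=1$ and $r=\infty$. Apply Lemma 4.5 with $\kappa$ a sufficiently large constant multiple of $K$. This gives the inequality.

For $n$ nodes, take $K=2$, use $s_t\le n_t\le n$, and let $t\to\infty$. At load $\lambda\ge2$, we have $\mathbb E[a_t]\ge(1-e^{-\lambda})t\ge0.86t$ and $\mathbb E[n_t]=\lambda t$. Taking $K=2\lambda$ gives the last claim. ∎

*Proof of Theorem 1.3.* Let $\kappa$ be a sufficiently large constant multiple of $K$, and take $Y=r=L_\kappa$. Then $w=O(\log^*K)$, and Lemma 4.5 gives the inequality.

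At load $\lambda$ we have $\mathbb E[a_t]\ge(1-e^{-\lambda})t\ge\lambda t/(1+\lambda)$. For $\lambda\le K/2-1$, this gives $\mathbb E[n_t]/K\le\mathbb E[a_t]/2$, and the last claim follows. ∎

## 5 Lower Bounds

Fix an algorithm and a load $\lambda$. A node's *label* consists of its arrival slot and its random tape. The labels form a Poisson process $\Pi$ on $\mathbb N^+\times[0,1]$. Its intensity $\nu$ is $\lambda$ times the product of counting measure and Lebesgue measure.

The *pattern* $\pi_t$ records whether each of the first $t$ slots was silent, a success or a collision. The *history* $H_t$ also records the label of each successful node. Everything a node observes, including message contents, is a function of its label and the history.

Define sets $A_t$ recursively. A label is in $A_t$ if it is not in $A_{t'}$ for any earlier silent or successful slot $t'$, and a node with that label would send in slot $t$ given $H_{t-1}$. Then the following hold.

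- $A_t$ and $\mu_t=\nu(A_t)\le\lambda t$ are determined by $H_{t-1}$.
- The senders in slot $t$ are exactly $\Pi\cap A_t$.
- The sets $A_t$ of successful slots are disjoint.

We first show that a reliable success needs a small $\mu_t$, and that small values of $\mu_t$ cost information.

**Lemma 5.1.** *Given $H_{t-1}$, slot $t$ fails with probability at least $\min\{\mu_t,1\}/3$.*

*Proof.* Add a point $y\in A_t$ to $\Pi$. Before slot $t$, the new node sends only in slots that were already collisions, so $H_{t-1}$ does not change. For any $F\ge0$, the Mecke equation therefore gives
$$2\,\mathbb E\big[F(H_{t-1})\mathbf 1\{|\Pi\cap A_t|=2\}\big]\ge\mathbb E\big[F(H_{t-1})\,\mu_t\,\mathbf 1\{|\Pi\cap A_t|=1\}\big].$$
So the conditional success probability $p$ satisfies $1-p\ge\mu_tp/2$. Hence $1-p\ge\mu_t/(2+\mu_t)$. ∎

Let $I_T$ be the sum of $\max\{0,\ln(1/\mu_t)\}$ over the successful slots $t\le T$.

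**Lemma 5.2.** *For each $T$, let $q_T$ be a probability distribution on patterns of length $T$. Almost surely, $I_T\le\ln(1/q_T(\pi_T))+2\ln T$ for all large $T$.*

*Proof.* Fix a pattern $\pi$ with successes in slots $t_1<\dots<t_j$. Together with labels $y_1,\dots,y_{i-1}$ for the first $i-1$ successful nodes, it determines $B_i=A_{t_i}$. If $\pi_T=\pi$, then the successful labels satisfy $y_i\in B_i$, and no other point of $\Pi$ lies in the disjoint sets $B_i$.

Since $\max\{1,1/\mu\}\le e^\mu/\mu$, the Mecke equation gives
$$\mathbb E\big[\mathbf 1\{\pi_T=\pi\}e^{I_T}\big]\le\int\prod_{i=1}^j\left(\mathbf 1\{y_i\in B_i\}\frac{e^{\nu(B_i)}}{\nu(B_i)}\cdot e^{-\nu(B_i)}\right)d\nu^j\le1 .$$
For the last step, integrate over $y_j,\dots,y_1$ in that order. Thus $\mathbb E[q_T(\pi_T)e^{I_T}]\le1$. Markov's inequality and the Borel–Cantelli lemma finish the proof. ∎

Let $N_j(T)$ be the number of slots of depth $j$ up to $T$. The next lemma shows that long gaps are unavoidable.

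**Lemma 5.3.** *Almost surely, the following holds for every integer $g\ge1$ and every sequence of times $T\to\infty$. If $s_T/T\to\theta>0$ and $\limsup I_T/T\le2g\theta$ along the sequence, then along the sequence*
$$\liminf N_g(T)/T\ge\theta/\operatorname{tow}(2g+2).$$

*Proof.* Fix $j$ and a rational $\varepsilon\in(0,1)$. Consider the slots of depth $j$ with $\mu_t\ge\varepsilon$. By Lemma 5.1 and the martingale law of large numbers, at least an $\varepsilon/3$ fraction of them fail, up to $o(T)$ slots. Among the slots with $\mu_t<\varepsilon$, at most $I_T/\ln(1/\varepsilon)$ succeed.

A failed slot of depth $j$ is followed by a slot of depth $j+1$. So almost surely, for all such $j$ and $\varepsilon$,
$$N_{j+1}(T)\ge\frac\varepsilon3\left(N_j(T)-\frac{I_T}{\ln(1/\varepsilon)}\right)-o(T).$$

Let $\rho_j=\liminf N_j(T)/(\theta T)$ along the sequence. Then $\rho_j\le\rho_1=1$. Letting $\varepsilon$ tend to $e^{-4g/\rho_j}$ gives
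$$\rho_{j+1}\ge(\rho_j/6)\,e^{-4g/\rho_j}.$$
For $z_j=20g/\rho_j\ge20$, this reads $z_{j+1}\le6z_je^{z_j/5}\le2^{z_j}$. Since $z_1=20g\le\operatorname{tow}(g+3)$, we get $z_g\le\operatorname{tow}(2g+2)$. ∎

We now use the absence of collision detection. Call a slot $t\ge x$ *$x$-thin* if fewer than two of the nodes arriving in $[t-x+1,t]$ would send in it under their silent schedules. The number of such nodes is Poisson with mean $\lambda S(x)$. So the slot is $x$-thin with probability
$$\eta(x)=(1+\lambda S(x))e^{-\lambda S(x)}\le2e^{-\lambda S(x)/2}.$$
These events are independent for slots at least $x$ apart, so the $x$-thin slots almost surely have density $\eta(x)$.

In a slot of depth at least $x$, the nodes above have observed no success. Hence *a slot of depth at least $x$ is a collision unless it is $x$-thin*.

**Lemma 5.4.** *Let $1\le g\le G$ be integers. Suppose that almost surely $\limsup N_g(T)/T\le\beta$. Then the throughput is almost surely at most*
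$$\operatorname{tow}(2g+2)\,\big(G\beta+e^{-\lambda S(G)/2}\big).$$

*Proof.* Put $u=\lambda S(G)$. We may assume $u\ge20$, since otherwise the bound exceeds $1$.

Define $q_T$ slot by slot. At depth below $G$, the three outcomes are equally likely. At other depths, silence and success each have probability $e^{-u}/2$.

At most $(g-1)(s_T+1)+GN_g(T)$ slots have depth below $G$. Every other slot is a collision or is $G$-thin. So Lemma 5.2 gives
$$I_T/T\le\big((g-1)s_T/T+G\beta\big)\ln3+2e^{-u}+(1+u)^2e^{-u}+o(1).$$
The two exponential terms sum to at most $e^{-u/2}$.

Suppose $s_T/T$ converges along some sequence to a value $\theta$ above the claimed bound. Then $\limsup I_T/T\le(g-1)\theta\ln3+\theta\le2g\theta$ along it. Lemma 5.3 gives $\beta\ge\theta/\operatorname{tow}(2g+2)>G\beta$, a contradiction. ∎

If $S$ is identically zero, then almost surely nobody ever sends. Otherwise let $g_0$ be the least age with $S(g_0)>0$. Let $\mathcal G_t$ be generated by the labels of the nodes arriving by slot $t$. For $g_0\le D\le\infty$, define two events.

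- $F_t$: none of the slots $t+1,\dots,t+g_0-1$ succeeds.
- $E_t^D$: for every integer $x$ with $g_0\le x\le D$, slot $t+x$ is not $x$-thin.

**Lemma 5.5.** *Up to null sets, $F_t\in\mathcal G_t$. The event $E_t^D$ is independent of $\mathcal G_t$. On $F_t\cap E_t^D$, no slot in $(t,t+D]$ succeeds.*

*Proof.* A node arriving after $t$ almost surely does not send before slot $t+g_0$, unless it first observes a success. So these nodes do not affect $F_t$. They alone determine $E_t^D$.

The last claim follows by induction on $x\ge g_0$. If no slot in $(t,t+x)$ succeeds, then slot $t+x$ has depth at least $x$. It is not $x$-thin, so it is a collision. ∎

**Lemma 5.6.** *If $\sum_x\eta(x)<\infty$, then almost surely there are only finitely many successes.*

*Proof.* We first show that almost surely $F_t$ occurs infinitely often. If it does not, then $N_{g_0}(T)$ is bounded and the throughput $\theta$ is at least $1/g_0$. Lemma 5.2 with uniform $q_T$ gives $\limsup I_T/T\le\ln3\le2g_0\theta$. By Lemma 5.3, $N_{g_0}(T)$ is then unbounded, a contradiction.

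By the Harris–FKG inequality,
$$\Pr[E_t^\infty]\ge\prod_{x\ge g_0}(1-\eta(x))=:\delta>0 .$$
Let $\mathcal E$ be the event that there are finitely many successes. By Lemma 5.5, $\Pr[\mathcal E\mid\mathcal G_t]\ge\delta$ on $F_t$, and hence infinitely often. By Lévy's zero–one law, $\Pr[\mathcal E\mid\mathcal G_t]$ converges almost surely to the indicator of $\mathcal E$. So $\mathcal E$ has probability one. ∎

*Proof of Theorem 1.5.* By Lemma 2.2, $\eta(x)\le2\exp(-\Omega(\lambda\log^2x))$. This is summable for every $\lambda>0$, so Lemma 5.6 applies. ∎

For the remaining bounds we need a lower bound on $S$ that does not assume robustness.

**Lemma 5.7.** *Suppose two nodes injected together, with no other nodes and no jamming, finish in expected time at most $\Delta$. Then for all $x\ge2$,*
$$S(x)\ge\big(\log\log x-\log\log(4\Delta)-2\big)/12 .$$

*Proof.* Let $t_j=2^{2^j}$ for $j\ge0$, and let $X_j$ be the silent schedule restricted to $[1,t_j]$. If the two nodes have the same $X_j$, there is no success by time $t_j$. By Markov's inequality, this has probability at most $\Delta/t_j$. So the Shannon entropy of $X_j$ is at least $2^j-\log\Delta$.

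Let $\phi_i$ be the probability that age $i$ is in the schedule. Comparing with a coin of bias $1/(2i^2)$ bounds the entropy of this bit by $\phi_i\log(2i^2)+1/i^2$. For $j\ge j_0=\lceil\log\log(4\Delta)\rceil+1$, subadditivity of entropy then gives
$$\frac12\le2^{-j}\sum_{i\le t_j}\phi_i\log(2i^2).$$

Sum this over $j_0\le j\le J=\lfloor\log\log x\rfloor$. If $j$ is least with $i\le t_j$, then $\log(2i^2)\le3\cdot2^j$. So each $\phi_i$ has total coefficient at most $6$. Hence $S(x)\ge(J-j_0+1)/12$. ∎

*Proof of Theorem 1.4.* Fix any $g\ge1$. Each slot of depth $g$, except possibly the last one up to $T$, lies in a gap that ends by time $T$ with a success of depth at least $g$. That success is $g$-thin. So Lemma 5.4 applies with $G=g$ and $\beta=\eta(g)$. Almost surely,
$$\limsup_t s_t/t\le(2g+1)\operatorname{tow}(2g+2)\,e^{-\lambda S(g)/2}\le\operatorname{tow}(2g+3)\,e^{-\lambda S(g)/2}. \tag{2}$$
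Taking $g=g_0$ proves the first claim.

For the second claim, put $G=\lceil\lambda^{\lambda/1000}\rceil$ and $D=G^2$. By Lemma 5.7, $S(x)\ge(\ln\ln x)/13$ for all large $x$. Also $\ln D/\ln\ln D=(1+o(1))\lambda/500$. So for large $\lambda$, we have $\lambda S(x)\ge8\ln x$ for all $g_0\le x\le D$. It follows that
$$1-\Pr[E_t^D]\le\sum_{x=g_0}^D2e^{-\lambda S(x)/2}\le2e^{-\lambda S(g_0)/4}\sum_{x\ge1}x^{-2}\le\frac12 .$$

By Lemma 5.5, the event that slot $t+g_0$ has depth $g_0$ is in $\mathcal G_t$. On this event, slot $t+D$ has depth $D$ with conditional probability at least $1/2$. Apply the martingale law of large numbers to each residue class of $t$ modulo $D$. This gives $N_D(T)\ge N_{g_0}(T)/2-o(T)$.

Since $N_D(T)\le T/D$, Lemma 5.4 applies with $g=g_0$ and $\beta=2/D$. The throughput is at most $\operatorname{tow}(2g_0+2)(2/G+G^{-4})$, which is at most $\lambda^{-\lambda/2000}$ for large $\lambda$. ∎

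*Proof of Theorem 1.6.* For $b\in\{1,2\}$, let $\Delta_b$ be the expected time to serve $b$ nodes injected together. Let Eve inject $b$ nodes whenever the system is empty. Then $a_t=t$ and $n_t\le s_t+b$. By the elementary renewal theorem, $\mathbb E[s_t]/t\to b/\Delta_b$, where the limit is $0$ if $\Delta_b=\infty$. The assumed inequality therefore gives $\Delta_b\le b(\alpha+1)$.

Put $g=\lceil2\alpha+2\rceil$. A lone node sends by age $g$ with probability at least $1/2$, so $S(g)\ge1/2$. At load $K/2$ we have $\mathbb E[a_t]\ge0.86t$ and $\mathbb E[n_t]/K=t/2$. Hence $\liminf\mathbb E[s_t]/t\ge1/(3\alpha)$. By (2) and the reverse Fatou lemma,
$$e^{K/8}\le3\alpha\operatorname{tow}(2g+3).$$
Thus $\alpha\ge\frac14\log^*K-O(1)$.

Now assume $\alpha\le K$. Put $G=\lceil K^{K/1000}\rceil$ and $D=G^2$. Lemma 5.7 with $\Delta=2K+2$ gives $S(G)\ge(\log K)/13$ for large $K$.

Let Eve inject Poisson arrivals with mean $K/2$ in each slot and jam the first $G$ slots. The first success then has depth above $G$, so it must be $G$-thin. It occurs by time $D$ with probability at most
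$$D\,\eta(G)\le2DK^{-K/52}\le1/(10K).$$
Thus $\alpha\,\mathbb E[s_D]\le D/10$. The assumed inequality at time $D$ gives $0.86D\le0.6D+\gamma(G+1)$. So $\gamma\ge G/8$. ∎

## 6 Future Work

*Energy.* We have not tried to limit sending, and our nodes listen in every slot. Can Theorem 1.3 be achieved with polylogarithmically many sends per node, as in [11]?

*Weaker notions of robustness.* Theorem 1.5 applies when the time bound fails with probability at most $1/(n+d)$. Theorem 1.3 shows that a time bound in expectation is compatible with sustained delivery. It remains to determine exactly which tail guarantees are compatible with a given load.
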